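\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ob}{\mathcal{O}_\beta}
\newcommand{\hw}{\hat{w}}

\title{Proof of the parameter variety theorems for polynomial state-space models based on long division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives a short, self-contained proof of two theorems of Komatsu and Yaguchi. They describe the parameters for which a single-output polynomial state-space model, with complex states allowed, matches observed input and output derivatives at each of finitely many times. The data are assumed to determine the coefficients of the input-output equation uniquely. The first theorem says that every matching parameter satisfies the resulting coefficient equations, with denominators cleared. The second gives the converse at each parameter where the model and the equation are defined and certain leading coefficients have no common zero.

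The original argument invokes the elimination and extension theorems. Ours uses substitution, long division and the existence of complex roots. It needs the condition on leading coefficients only for the state variables, not their derivatives, and only over the observed data.

\medskip\noindent
\emph{Keywords:} state-space model, parameter variety, input-output equation, elimination, polynomial division.
\end{abstract}

\section{Introduction}

This study concerns the problem of finding all parameters of a state-space model that agree with given time-series data. \citet{KY} call this set the parameter variety. To compute it, they eliminate the states and fit the coefficients of the equation that remains. Their main result is that this loses no parameter (their Theorem 5.1) and, under a non-vanishing condition, admits no false one (their Theorem 5.2). We give an elementary proof of both statements.

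A small example shows the idea. Consider the unidentifiable model
\begin{equation}
\dot x=a_1,\qquad y=a_2x^3 .
\end{equation}
Eliminating $x$ gives $\dot y^3=27a_1^3a_2y^2$, so the observation $(y,\dot y)=(1,3)$ forces $a_1^3a_2=1$. To confirm a candidate such as $a=(1,1)$, we must produce a state. The model implies the relations
\[
3a_1a_2x^2-\dot y=0,\qquad \dot y\,x-3a_1y=0,
\]
which here become $x^2=1$ and $x=1$. The first has the false root $-1$, while the one of lower degree gives the state. This is the general rule: \emph{among the relations whose leading coefficient does not vanish at the known values, take one of least degree, and take any of its roots}. One long division shows that all other relations then hold.

The proof of \citet{KY}, the only earlier proof of their theorems that we know, leaves the existence of the state to the extension theorem. It applies that theorem along the elimination ideals of a Gr\"obner basis, once for every state variable and every derivative of one. The standard proofs of the extension theorem rest on one of two tools:
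\begin{itemize}
\item resultants and their behaviour under specialization (\citealp[Ch.~3]{CLO}; see \citealp{Arrondo} for a short treatment of the monic case);
\item specialization of Gr\"obner bases (\citealp{Schauenburg}; \citealp[Ch.~3]{CLO}).
\end{itemize}
One can also argue through the lying-over theorem for integral extensions. In addition, the basis is computed over the field $\C(a)$ of rational functions of the parameters, while the conclusion concerns a numerical parameter. The original proof leaves this passage implicit.

For polynomial models with one output, and data that determine the coefficients of the input-output equation uniquely,
\begin{enumerate}
\item we prove both theorems without these tools, using a division argument that specializes the parameters together with the data, and
\item we weaken the hypothesis of the second theorem, which need only be tested for the undifferentiated states and over the observed points.
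\end{enumerate}
The hypothesis is tested at the parameter in question. Example~\ref{ex:virus} shows that testing it only over $\C(a)$, with no restriction on the parameter, would make the statement false.

\begin{remark}
The algebraic ingredients are classical, and we do not claim Proposition~\ref{prop:div} as a new fact. The choice of least degree goes back to \citet{Gianni} and \citet{Kalkbrener}. The closest result is that of \citet{NN}: if an ideal of $A[z]$ contains a monic polynomial, then every monic polynomial in its reduction, modulo an ideal inside the Jacobson radical of $A$, lifts to a monic member. Raising a remainder by powers of $z$ and reducing again is also the device in Suslin's proof of Horrocks' theorem \citep[Ch.~XXI, \S3]{Lang}. Finding the state one coordinate at a time, and the linear algebra in Theorem~\ref{thm:nec}, come from \citet{KY}. Our contribution is to reduce the whole converse, including the passage to numerical parameters, to this division step.
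\end{remark}

Section~\ref{sec:def} defines the parameter variety, and Section~\ref{sec:method} recalls the method for computing it. Section~\ref{sec:theory} contains the proofs, followed by two examples.

\section{Definitions}\label{sec:def}

We consider the model
\begin{equation}\label{eq:model}
\dot x=f(x,u;a),\qquad y=g(x,u;a),
\end{equation}
with states $x=(x_1,\dots,x_N)$, inputs $u=(u_1,\dots,u_M)$, one output $y$ and parameters $a=(a_1,\dots,a_n)$. The components of $f$, and $g$, belong to $\C(a)[x,u]$. For $\beta\in\C^n$, put
\[
\Ob=\{p/q \mid p,q\in\C[a],\ q(\beta)\neq0\}.
\]
A polynomial over $\C(a)$ is \emph{defined at $\beta$} if its coefficients lie in $\Ob$.

Derivatives are treated as independent indeterminates. For $L\ge0$, let $I$ be the ideal generated over $\C(a)$ by
\begin{equation}\label{eq:diff}
x^{(k)}-\frac{d^{k-1}f}{dt^{k-1}}\quad(1\le k\le L),\qquad
y^{(k)}-\frac{d^{k}g}{dt^{k}}\quad(0\le k\le L)
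\end{equation}
in the variables $x,\dots,x^{(L)}$ and
\[
w=(y,\dots,y^{(L)},u,\dots,u^{(L)}).
\]
We take the least $L$ for which $I\cap\C(a)[w]\ne0$. The \emph{data} are the observed values $\hw_1,\dots,\hw_K$ of $w$ at times $t_1,\dots,t_K$.

\begin{definition}[{\citealp[Definition 5.6]{KY}}]\label{def:pv}
The \emph{parameter variety} consists of those $\beta\in\C^n$ at which $f,g$ are defined and such that, for each $i$, the polynomials \eqref{eq:diff} with $a=\beta$ and $w=\hw_i$ have a common complex zero $(x,\dots,x^{(L)})$.
\end{definition}

As in that paper, the states may be complex, and each time point is treated separately.

\section{Method for extracting the parameter variety}\label{sec:method}

Order the monomials lexicographically, with
\[
x_N^{(L)}>\dots>x_1^{(L)}>\dots>x_N>\dots>x_1>y^{(L)}>\dots>y>u^{(L)}>\dots>u .
\]
Algorithm 3.1 of \citet{KY} starts from the \emph{basis of the input-output equations}. This is the monic polynomial $h$ with
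\begin{equation}\label{eq:h}
I\cap\C(a)[w]=\langle h\rangle .
\end{equation}
Its existence is part of the setting of the theorems and is known from \citet{Forsman}; Appendix~\ref{app} gives a proof for completeness. Write
\[
h=\sum_{l=1}^r c_l(a)\,m_l(w)-m_0(w),
\]
where $m_1,\dots,m_r$ are the monomials with non-constant coefficients and $m_0\in\C[w]$. The algorithm solves the linear system
\begin{equation}\label{eq:lin}
\sum_{l=1}^r v_l\,m_l(\hw_i)=m_0(\hw_i)\qquad(i=1,\dots,K)
\end{equation}
and returns the equations $c_l(a)=v_l$. As in the original, we assume throughout that \eqref{eq:lin} has exactly one solution $v$. (There, the letter $L$ also serves for our $r$ and $K$.)

\section{Theoretical aspects of the method}\label{sec:theory}

\subsection{Mathematical formulations}

Each polynomial in \eqref{eq:diff} expresses one variable in the list $\dot x,\dots,x^{(L)},y,\dots,y^{(L)}$ through earlier ones and $x,u,\dots,u^{(L)}$. Successive substitution gives the familiar solved form
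\begin{equation}\label{eq:solved}
x^{(k)}=X_k\quad(1\le k\le L),\qquad y^{(k)}=Y_k\quad(0\le k\le L),
\end{equation}
where $X_k,Y_k$ are polynomials in $x,u,\dots,u^{(k)}$; compare \citet[proof of Proposition 3.1]{MRS}.

\begin{prop}\label{prop:sub}
(i) A polynomial in $\C(a)[w,x]$ lies in $I$ if and only if the substitution $y^{(k)}=Y_k$ turns it into zero.

(ii) Let $f,g$ be defined at $\beta$. Then so are the $Y_k$, and $\beta$ is in the parameter variety if and only if, for each $i$, the polynomials $y^{(k)}-Y_k$ with $a=\beta$ and $w=\hw_i$ have a common zero $\xi\in\C^N$.
\end{prop}

\begin{proof}
The substitution \eqref{eq:solved} sends the generators of $I$ to zero and changes any polynomial by a member of $I$. This gives (i). Only sums and products of coefficients occur in passing from \eqref{eq:diff} to \eqref{eq:solved}, so the two systems remain equivalent at $a=\beta$. The equations $x^{(k)}=X_k$ merely assign values to the derivatives of $x$. This gives (ii).
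\end{proof}

For fixed $\beta$ and $0\le j\le N$, the relations among $w,x_1,\dots,x_j$ that are defined at $\beta$ form an ideal of $\Ob[w,x_1,\dots,x_j]$, namely
\[
I_j=I\cap\Ob[w,x_1,\dots,x_j].
\]

\begin{definition}
Fix a set $G$ of non-zero members of $I$. For $1\le j\le N$, let $W_j(\beta)$ be the set of complex points $(w,x_1,\dots,x_{j-1})$ at which, for $a=\beta$, the following all vanish: the members of $I_{j-1}$, and the leading coefficients in $x_j$ of the members of $G\cap I_j$.
\end{definition}

When $G$ is the reduced Gr\"obner basis of $I$, with or without denominators cleared, these are the sets of \citet[Theorem 5.2]{KY} attached to $x_1,\dots,x_N$, evaluated at $\beta$ and numbered in the opposite order. Their hypothesis is that these sets, and $NL$ more attached to the derivatives of $x$, are empty. We use no property of $G$ other than $G\subset I$.

\subsection{Main theorems}

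\begin{theorem}\label{thm:nec}
Write $c_l=p_l/q$ with $p_1,\dots,p_r,q\in\C[a]$. Every $\beta$ in the parameter variety satisfies $p_l(\beta)=v_l\,q(\beta)$ for all $l$. In particular, $c_l(\beta)=v_l$ for all $l$ if $h$ is defined at $\beta$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sub}(i), substituting $y^{(k)}=Y_k$ in $qh$ gives zero identically. Evaluating this identity at $\beta$, at the observed inputs and at the states given by Proposition~\ref{prop:sub}(ii), we obtain
\[
\sum_l p_l(\beta)\,m_l(\hw_i)=q(\beta)\,m_0(\hw_i)\qquad(i=1,\dots,K).
\]
So the numbers $p_l(\beta)-v_lq(\beta)$ solve the homogeneous form of \eqref{eq:lin}, and they vanish by uniqueness. If $h$ is defined at $\beta$, we can choose $q$ with $q(\beta)\ne0$.
\end{proof}

The converse rests on the following division.

\begin{prop}\label{prop:div}
Let $A\to\C$ be a homomorphism of commutative rings, and let a bar denote it and the induced map $A[z]\to\C[z]$. Let $J$ be an ideal of $A[z]$. Suppose that $F$ has least degree among the members of $J$ whose leading coefficient has non-zero image. Then $\bar F$ divides $\bar H$ for every $H\in J$.
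\end{prop}

\begin{proof}
Let $F$ have degree $d$ and leading coefficient $p$, so that $\bar F$ also has degree $d$. Suppose that $\bar H$ leaves a remainder $\rho\neq0$ on division by $\bar F$. After multiplying $H$ and $\rho$ by a power of $z$, we may assume that $\deg\rho=d-1$. Long division in $A[z]$ gives, for some $s\ge0$,
\[
p^sH=QF+R,\qquad \deg R\le d-1 .
\]
Then $R\in J$, and $\bar R=\bar p^{\,s}\rho$ by uniqueness of remainders in $\C[z]$. Hence $R$ has degree exactly $d-1$, and its leading coefficient has non-zero image. This contradicts the choice of $F$.
\end{proof}

\begin{theorem}\label{thm:suf}
Let $f,g,h$ be defined at $\beta$, and let $c_l(\beta)=v_l$ for all $l$. If
\[
W_j(\beta)=\emptyset\qquad(j=1,\dots,N),
\]
then $\beta$ is in the parameter variety. It is enough that no point of these sets has one of $\hw_1,\dots,\hw_K$ as its $w$-part.
\end{theorem}

\begin{proof}
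Fix $i$, and put $a=\beta$ and $w=\hw_i$ in every evaluation. We choose $\xi_1,\dots,\xi_N\in\C$ in turn so that
\begin{equation}\label{eq:claim}
\text{every member of $I_j$ vanishes at $(\xi_1,\dots,\xi_j)$.}
\end{equation}

Let $j=0$. By \eqref{eq:h}, a member of $I_0$ has the form $Qh$. As $h$ is monic and defined at $\beta$, long division by $h$ stays inside $\Ob[w]$, so $Q$ is defined at $\beta$. Moreover, $h$ vanishes by \eqref{eq:lin}. This proves \eqref{eq:claim} for $j=0$.

Assume \eqref{eq:claim} for $j-1$. Let a bar denote evaluation of $A=\Ob[w,x_1,\dots,x_{j-1}]$ at the point $(\hw_i,\xi_1,\dots,\xi_{j-1})$. This point is a zero of $I_{j-1}$ but is not in $W_j(\beta)$. So some member of $I_j\subset A[x_j]$ has a leading coefficient with non-zero image. Let $F$ be such a member of least degree. Its degree is positive, because members of degree zero lie in $I_{j-1}$ and have image zero. Let $\xi_j$ be any complex root of $\bar F$. By Proposition~\ref{prop:div}, it is a root of $\bar H$ for every $H\in I_j$. This is \eqref{eq:claim} for $j$.

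By Proposition~\ref{prop:sub}, the polynomials $y^{(k)}-Y_k$ belong to $I_N$. They therefore vanish at $(\xi_1,\dots,\xi_N)$. As $i$ was arbitrary, $\beta$ is in the parameter variety.
\end{proof}

\begin{remark}
Komatsu and Yaguchi use emptiness of their sets at fixed parameter values, as we have done. One could instead read it as emptiness over an algebraic closure of $\C(a)$, with $G$ the monic reduced basis. Theorem~\ref{thm:suf} covers that reading at every $\beta$ where $f,g$ and $G$ are defined.

Indeed, the Nullstellensatz then writes $1$ as a combination of the leading coefficients in $x_j$ and of members of $I\cap\C(a)[w,x_1,\dots,x_{j-1}]$. Multiply the corresponding polynomials by powers of $x_j$ to equalize their degrees, and form the same combination. The result is a member of $I$ whose leading monomial is a power of $x_j$. Some member of $G$ then also has such a leading monomial. It lies in $I_j$ and has leading coefficient $1$ in $x_j$, so $W_j(\beta)=\emptyset$. The next example shows that, under this reading, the restriction on $\beta$ cannot be dropped.
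\end{remark}

\begin{example}\label{ex:virus}
The viral model studied by \citet{KY} is
\[
\dot x_2=\frac{a_4a_7}{a_6}x_3-a_4x_2,\qquad
\dot x_3=(1-a_5)a_6x_2-a_7x_3,\qquad y=x_3,
\]
with $h=\ddot y+(a_4+a_7)\dot y+a_4a_5a_7y$. The reduced basis expresses every state variable and state derivative linearly in $y,\dot y$, so over $\C(a)$ all the sets in their hypothesis are empty. It contains
\[
x_2-\frac{\dot y+a_7y}{(1-a_5)a_6},\qquad x_3-y .
\]
By Theorems~\ref{thm:nec} and \ref{thm:suf}, the coefficient equations describe the parameter variety exactly where $(1-a_5)a_6\ne0$. The same restriction appears in their Example 5.3.

Now sample $y=e^{-t}+e^{-2t}$ and its derivatives at two distinct times. System \eqref{eq:lin} has a unique solution and yields $a_4+a_7=3$ and $a_4a_5a_7=2$. The parameter $(a_4,a_5,a_6,a_7)=(1,1,1,2)$ satisfies both equations. It is not in the parameter variety, since it forces $\dot y+2y=0$, whereas the data give $\dot y+2y=e^{-t}$.
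\end{example}

\begin{example}
Their competition model is
\[
\dot x_1=a_1x_1\Bigl(1-\frac{x_1+a_3x_2}{a_2}\Bigr),\qquad
\dot x_2=a_4x_2\Bigl(1-\frac{x_2+a_6x_1}{a_5}\Bigr),\qquad y=x_1 .
\]
Here $x_1=0$ gives $w=0$ for every $x_2$. At $(w,x_1)=0$, each relation thus vanishes identically in $x_2$. Hence $W_2(\beta)\ne\emptyset$, and the original criterion does not apply. Take
\[
G=\{x_1-y,\ \ a_1a_3y\,x_2+a_2\dot y+a_1y^2-a_1a_2y\}.
\]
If $a_1a_2a_3a_5\neq0$, then $f,g,h$ are defined \citep[equation (3.6)]{KY}, $W_1$ is empty, and $W_2$ lies in $\{y=0\}$. Suppose that no observed value of $y$ is zero. Then Theorem~\ref{thm:nec} and the last clause of Theorem~\ref{thm:suf} show that the coefficient equations describe the parameter variety exactly where $a_1a_2a_3a_5\neq0$.
\end{example}

\section{Conclusion}

We have reproved both theorems of Komatsu and Yaguchi under their assumption that the data determine the input-output coefficients uniquely. The first follows by evaluating a polynomial identity. The second, at a parameter where the model and $h$ are defined and the non-vanishing condition holds, follows by taking a root of a relation of least degree for each of the $N$ states. Gr\"obner bases remain a convenient way to compute $h$ and to test the condition, but the two proofs do not depend on them. Whether the states can be chosen real, or on a single trajectory, is a separate question that Definition~\ref{def:pv} does not address.

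\appendix
\section{Existence of the basis of the input-output equations}\label{app}

The $N+1$ polynomials $Y_0,\dots,Y_N$ in $x_1,\dots,x_N$ are algebraically dependent over $\C(a)(u,\dots,u^{(N)})$. Clearing denominators and applying Proposition~\ref{prop:sub}(i), whose proof works at any order, shows that the least order $L$ exists and is at most $N$.

By the same proposition, $J=I\cap\C(a)[w]$ is the kernel of a homomorphism into a polynomial ring. It is thus a non-zero prime ideal and contains a monic irreducible polynomial $h$. No non-zero member of $J$ is free of $y^{(L)}$. For $L=0$ this is clear. For $L>0$, the polynomials $Y_0,\dots,Y_{L-1}$ do not involve $u^{(L)}$, so the coefficients of such a member with respect to $u^{(L)}$ would contradict the minimality of $L$.

Suppose that $P\in J$ is not a multiple of $h$. By Gauss's lemma, $P$ and $h$ are coprime as polynomials in $y^{(L)}$ over the field of rational functions in the other variables. Clearing denominators in a B\'ezout identity gives a non-zero member of $J$ free of $y^{(L)}$, which is impossible. Hence $J=\langle h\rangle$.

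Finally, some member of the reduced Gr\"obner basis has a leading monomial dividing that of $h$. By the choice of order it lies in $J$, so it equals $h$. Since the basis is reduced, it contains no other multiple of $h$. Thus $h$ is the polynomial computed by \citet{KY}.

\end{document}
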